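\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\sq}{^{\otimes 2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}

\title{Optimal robust learning in linear time}
\author{Claude}
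\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean estimation and supervised learning with linear methods from $n$ samples in dimension $d$, which may be heavy-tailed and of which a constant fraction may be chosen by an adversary. Known procedures either cost $O(nd)$, like the empirical mean, and have an error that grows with the dimension, or reach the optimal error and cost a polylogarithmic factor more. We show that this compromise is unnecessary: a spectral filter can be computed in expected time $O(nd)$ on a random access machine. The filter is a power iteration that keeps running while outliers are removed. It needs $O(\log d)$ rounds of $O(\log d)$ simultaneous matrix-vector products and tolerates rounding to a constant number of bits per entry, so that each round can be done by counting in time $O(nd/\log d)$ when $d\le n$. We obtain minimax optimal robust mean estimation at a constant multiple of the cost of the empirical mean. For convex Lipschitz losses, one call to the filter makes coordinate gradient descent optimally robust, and with stochastic gradient descent the entire training takes time $O(nd)$, whatever the condition number.
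\end{abstract}

\section{Introduction}

A few corrupted rows or a heavy tail are enough to ruin an empirical mean, and with it any learning algorithm that averages gradients. In dimension one the remedy is essentially free, since trimmed means and medians-of-means are statistically optimal and can be computed in linear time \citep{blum}. \citet{GM} built on this fact to obtain robust learning algorithms as cheap as empirical risk minimization (ERM), at the price of a suboptimal dependence on the dimension. We prove that this price can be avoided.

\paragraph{Setting.}
We write $[n]=\{1,\dots,n\}$, $v\sq=vv^\top$ and $N=\min(n,d)$. Euclidean and operator norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. The letters $C$ and $c_0$ stand for large and small absolute constants, and $O(\cdot)$ hides absolute constants only.

\begin{assumption}\label{ass:data}
A sample of size $n$ is drawn i.i.d. An adversary inspects it and replaces the samples indexed by a set $\cO$ of its choice, with $|\cO|\le \eta n$, by arbitrary values. The number $\eta$ is known.
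\end{assumption}

For a distribution on $\R^d$ with mean $\mu$ and covariance $\Sigma$, the best error that can be guaranteed with probability $1-\delta$ is, up to a constant \citep{LM},
\begin{equation}\label{eq:rate}
\|\wh\mu-\mu\|^2\le C\Big(\frac{\tr\Sigma}{n}+\|\Sigma\|\Big(\eta+\frac{\log(1/\delta)}{n}\Big)\Big).
\end{equation}
In supervised learning the samples are pairs $(X_i,Y_i)\in\R^d\times\R$, and we look for a near minimizer of $R(\theta)=\E[\ell(X^\top\theta,Y)]$ over a convex set $\Theta$. We denote by $\theta^\star$ a minimizer and put $R^\star=R(\theta^\star)$.

\paragraph{Univariate estimators.}
Treating each coordinate separately costs $O(nd)$, but turns the term $\eta\|\Sigma\|$ of \eqref{eq:rate} into $\eta\tr\Sigma$, which can be $d$ times larger. The robust coordinate gradient descent (CGD) of \citet{GM} inherits this loss. Its analysis loses a further factor $d$ in the sampling error, through an $\varepsilon$-net, and the authors leave open how to avoid such deteriorations.

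\paragraph{Spectral filters.}
Efficient algorithms reach \eqref{eq:rate} by downweighting samples until the covariance matrix has no large eigenvalue \citep{DKK16,DKK17,DKP}. The fastest ones run in time $O(nd\,\mathrm{polylog}(nd))$ \citep{CDG,DHL,DL}. There is a reason to expect that at least one logarithm has to stay: even with a constant spectral gap, finding one leading eigenvector takes order $\log d$ matrix-vector products \citep{SER}. We get around this barrier by making the products themselves much cheaper than $nd$.

\paragraph{Model of computation.}
We use a random access machine. Unit cost is charged for an arithmetic operation, square root or comparison on reals, for drawing a uniform variable, and for an operation or memory access with an integer of $O(\log(nd))$ bits. Integer parts are only taken of dithered input entries and of numbers of magnitude $(nd)^{O(1)}$. We never pack several numbers into one real. As for quickselect, running times are expected values.

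\paragraph{Main contributions.}
\begin{itemize}
\item We give a spectral filter with running time $O(nd)$ and failure probability $N^{-5}$ (Section~\ref{sec:filter}). Its guarantee holds for every input, and its only parameter is the number of outliers.
\item We deduce linear-time mean estimators with the optimal error \eqref{eq:rate} under finite variance, and with error $O(\sqrt{d/n}+\eta\sqrt{\log(1/\eta)})$ for isotropic sub-Gaussian data (Section~\ref{sec:mean}). To our knowledge, no linear-time estimator with dimension-free error was known for constant $\eta$ and $n$ of order $d$.
\item For convex Lipschitz losses, we give CGD an optimal excess risk for an additive cost $O(nd)$, without data splitting. We also reach this risk in total time $O(nd)$ (Section~\ref{sec:learning}). The features only need a second moment.
\end{itemize}

\section{Spectral filtering in linear time}\label{sec:filter}

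Let $V\in\R^{n\times d}$ have rows $v_1,\dots,v_n$. For weights $w\in[0,1]^n$ we put $|w|=\sum_i w_i$, $\bar v_w=|w|^{-1}\sum_i w_iv_i$ and
\[
M_w(V)=\sum_i w_i(v_i-\bar v_w)\sq=V^\top D_wV,\qquad D_w=\diag(w)-\frac{ww^\top}{|w|},
\]
with $D_0=0$. For $G\subset[n]$ we write $M_G$ and $\bar v_G$ when $w=\one_G$. A filter is given $V$ and an integer $m$. It must remove a weight $O(m)$ and make $\|M_w\|$ comparable to the smallest $\|M_G\|$ over the sets $G$ with $|G|\ge n-m$.

\subsection{Iterations}

The iterations act on an integer matrix $Z\in\Z^{n\times d}$ with rows $z_i$, which is a rounded copy of the data. They try to bring the norm of
\[
A_w=M_w(Z)-\kappa I
\]
down to the order of a given level $\Gamma>0$. The shift $\kappa\ge0$ is zero everywhere except in Theorem~\ref{thm:light}. Two elementary operations are used.

\paragraph{Rounding.}
For $t\in\R$ let $Q(t)=\lfloor t+U\rfloor+\varepsilon$, where $U$ is uniform on $[0,1)$ and $\varepsilon$ is a uniform sign, both drawn afresh at each call. The error $Q(t)-t$ is centered, is bounded by $2$ and has variance in $[1,5/4]$. Vectors are rounded entrywise.

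\paragraph{Trimming.}
Given vectors $x_1,\dots,x_p\in\R^d$, called \emph{probes}, let $c_l$ be the lower median of the entries of $Zx_l$, and put
\[
\wh P=\frac1p\sum_{l}x_l\sq,\qquad s_i=\frac1p\sum_l(z_i^\top x_l-c_l)^2,\qquad \vartheta=10^{-5}\,\Gamma\tr\wh P.
\]
The matrix $\wh P$ is never formed. Trimming on a set $J\subset[n]$ does nothing if $\sum_{J}w_is_i\le2\vartheta$. Otherwise it solves $\sum_{J}w_i\min(s_i,\tau)=2\vartheta$ for $\tau$ and sets $w_i\gets w_i(1-s_i/\tau)_+$ for $i\in J$. The \emph{default rule} trims on $J=[n]$ and then resets $w$ to $0$ if $|w|<n-4m$. A reset signals that $\Gamma$ was too small.

\begin{algorithm}[!ht]
\caption{$\mathtt{Stage}(w,\Gamma,\rho)$, for $2\le\rho\le N$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $T\gets\lceil16\log N/\log\rho\rceil$, \ $p\gets\lceil1536\log(8\rho)\rceil$, \ $a\gets\sqrt{n/((\Gamma+\kappa)d)}$, \ $b\gets1/(a\Gamma\sqrt\rho)$
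\STATE Draw $T$ groups of $p$ probes, independent and uniform on $\{-1,1\}^d$
\FOR{$t=1,\dots,T$}
\STATE Update $w$ by the trimming rule using group $t$, then discard this group
\STATE For each remaining probe $x$: \ $y\gets Q(aD_wZx)$, then $x\gets Q\big(b(Z^\top y-a\kappa x)\big)$
\ENDFOR
\RETURN $w$
\end{algorithmic}
\end{algorithm}

One pass through lines 4 and 5 of Algorithm~\ref{alg:stage} is a \emph{round}. Up to rounding noise, line~5 multiplies each probe by $abA_w$. The probes thus follow a power iteration whose matrix changes at every round. Each probe is used for trimming only once, which keeps its randomness independent of the matrices it has been multiplied by.

We denote by $\mathtt{Run}(w,\Gamma,\rho_*)$, for $\rho_*\ge2$, the following procedure: start from $\rho=N$ and, while $\rho>\rho_*$, set $w\gets\mathtt{Stage}(w,\Gamma,\rho)$ and $\rho\gets\rho^{3/4}$; then return $w$. Algorithm~\ref{alg:filter} rounds the data and searches for the right level $\Gamma$. In it, $N_0$ is a large absolute constant.

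\begin{algorithm}[!ht]
\caption{Linear-time filter}\label{alg:filter}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $V\in\R^{n\times d}$ and an integer $0\le m\le n/40$
\STATE Let $c$ be the coordinate-wise median of the rows and $\cF$ index the $m$ rows farthest from $c$
\STATE Let $V'$ have rows $(v_i-c)\one_{i\notin\cF}$; if $N<N_0$ or $V'=0$, return $\one_{[n]\setminus\cF}$
\STATE $\sigma\gets\|V'\|_F/\sqrt{nd}$ and $Z_{ij}\gets\lfloor V'_{ij}/\sigma+U_{ij}\rfloor$, with $U_{ij}$ i.i.d.\ uniform on $[0,1)$
\STATE $w\gets\one$, \ $\Gamma_-\gets4nd/N$, \ $r\gets N$
\WHILE{$r\ge8$}
\STATE $\Gamma\gets r^{1/3}\Gamma_-$ and $w'\gets\mathtt{Run}(\one,\Gamma,r^{1/3})$, with $\kappa=0$ and the default rule
\STATE If $w'=0$ set $\Gamma_-\gets\Gamma$, otherwise set $w\gets w'$; in both cases set $r\gets r^{2/3}$
\ENDWHILE
\RETURN $w$, with the entries in $\cF$ set to $0$
\end{algorithmic}
\end{algorithm}

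\subsection{Theoretical guarantees}

Our main result is the following.

\begin{theorem}\label{thm:filter}
There is a randomized algorithm which, given any $V\in\R^{n\times d}$, an integer $0\le m\le n/40$ and $\delta\in(0,1)$, runs in expected time
\[
O\Big(nd\Big(1+\frac{\log(1/\delta)}{\log(2N)}\Big)\Big)
\]
and returns $w\in[0,1]^n$ with $|w|\ge n-20m$. With probability at least $1-\delta$, for all $G\subset[n]$ with $|G|\ge n-m$,
\[
\|M_w(V)\|\le C\|M_G(V)\|,\qquad \tr M_w(V)\le5\tr M_G(V),\qquad \|\bar v_w-\bar v_G\|^2\le C\frac{m}{n^2}\|M_G(V)\|.
\]
\end{theorem}

The time is $O(nd)$ whenever $1/\delta$ is bounded by a fixed power of $N$. The algorithm is Algorithm~\ref{alg:filter}, restarted when its probes grow too large and repeated when $\delta<N^{-5}$. All proofs are in Appendix~\ref{sec:proofs}. The theorem rests on two facts, the first of which is that a stage makes progress.

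\begin{definition}\label{def:sound}
A random vector $x$ is \emph{regular} if $\E(e^\top x)^4\le48(\E(e^\top x)^2)^2<\infty$ for all $e\in\R^d$. A trimming rule $w\mapsto w'\le w$ is \emph{sound} on a set $\cW$ of weights if it maps $\cW$ into $\cW$, if $A_w\succeq0$ on $\cW$, and if
\[
\E\tr(A_{w'}P)\le\tfrac12\Gamma\tr P
\]
whenever $w\in\cW$, $\rho\ge2$, $\|A_w\|\le\rho\Gamma$, and the rule uses $p\ge1536\log(8\rho)$ i.i.d.\ regular probes with $\E x\sq=P$.
\end{definition}

\begin{proposition}\label{prop:stage}
Suppose that the rule is sound on $\cW$ and that
\begin{equation}\label{eq:pre}
w\in\cW,\qquad\|A_w\|\le\rho\Gamma,\qquad(\Gamma+\kappa)\|Z\|_F^2\le n\Gamma^2 .
\end{equation}
Then the output $w'$ of $\mathtt{Stage}(w,\Gamma,\rho)$ satisfies $\|A_{w'}\|\le\rho^{3/4}\Gamma$ with probability at least $1-4N^{-6}$. All the vectors it generates satisfy $\E\|x\|^2\le4d$ and $\E\|y\|^2\le6n$.
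\end{proposition}

Trimming keeps the probes from growing. On the other hand, a product of \emph{decreasing} positive semidefinite matrices has norm at least that of the same power of its last factor, even though the factors do not commute. The last matrix must therefore be small.

The lengths of the stages increase geometrically, so Algorithm~\ref{alg:filter} has only $O(\log N)$ rounds in all, each with $O(\log N)$ probes. With ordinary products it would cost $O(nd\log^2N)$. The second fact removes both logarithms. We call \emph{load} of a vector its squared norm divided by its dimension.

\begin{lemma}\label{lem:product}
Let $Z\in\Z^{n\times d}$ with $\|Z\|_F^2\le16nd$ and $N\ge128$. After a preprocessing in time $O(nd)$, the exact products of $Z$, or of $Z^\top$, with $q$ integer vectors of total load $\Lambda$ that are given together can be computed in time
\[
O\Big(\frac{nd}{\log^2N}\,(\log N+q+\Lambda)\Big).
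\]
\end{lemma}

The reason is that a strip of about $\log N$ rows of $Z$ has few distinct columns, and a batch of about $\log N$ probes has few distinct rows. Their product depends only on the contingency table of these two sequences of patterns, which is filled in $O(d)$ steps. This requires small entries and many probes available at the same time, and Algorithm~\ref{alg:stage} is designed to provide both.

\section{Robust estimators of the mean}\label{sec:mean}

Table~\ref{tab} places the resulting estimator among the known ones.

\begin{table}[!ht]
\centering\small
\begin{tabular}{l|cc}
 & Squared error & Time\\\hline
Empirical mean & unbounded & $O(nd)$\\[3pt]
Coordinate-wise trimmed mean & $\tr\Sigma\,(\eta+\log(2d)/n)$ & $O(nd)$\\[3pt]
Earlier spectral methods & $\tr\Sigma/n+\eta\|\Sigma\|$ & $O(nd\,\mathrm{polylog}(nd))$\\[3pt]
Theorem~\ref{thm:heavy} & $\tr\Sigma/n+\eta\|\Sigma\|$ & $O(nd)$
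\end{tabular}
\caption{Mean estimation under Assumption~\ref{ass:data} at a fixed confidence level, up to constants.}\label{tab}
\end{table}

\subsection{Heavy tails}

From now on we put
\begin{equation}\label{eq:k}
k=\lceil\eta n+\log(8/\delta)\rceil .
\end{equation}
Let $m=84k$. We form $40m$ disjoint blocks of $\lfloor n/(40m)\rfloor$ samples, apply Theorem~\ref{thm:filter} with failure probability $\delta/2$ to the block means, and let $\wh\mu$ be their weighted mean.

\begin{theorem}\label{thm:heavy}
Under Assumption~\ref{ass:data}, for a distribution with mean $\mu$ and unknown covariance $\Sigma$, and if $k\le c_0n$, the estimator $\wh\mu$ satisfies \eqref{eq:rate} with probability at least $1-\delta$. It is computed in expected time
\[
O\Big(nd+kd\,\frac{\log(1/\delta)}{\log(2\min(k,d))}\Big).
\]
\end{theorem}

This time is $O(nd)$ if $1/\delta$ is bounded by a fixed power of $N$, and also if $k\log(1/\delta)\le n$. Applied to the per-sample gradients at a fixed $\theta$, the theorem estimates $\nabla R(\theta)$ optimally at the cost of one ERM gradient. This holds for any loss whose gradient has finite variance, including the square loss, and is what the robust gradient descent of \citet{PSBR} requires.

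\subsection{Light tails}

When the covariance is known and the tails are light, outliers should cost about $\eta$ rather than $\sqrt\eta$. A positive shift $\kappa$ achieves this.

\begin{theorem}\label{thm:light}
Under Assumption~\ref{ass:data}, suppose that the clean samples $v$ have mean $\mu$ and identity covariance, and that $\E\exp(e^\top(v-\mu))\le\exp(\|e\|^2)$ for all $e$. If $d\le c_0n$ and $\eta\le c_0$, one can compute in expected time $O(nd)$ an estimator such that
\[
\|\wh\mu-\mu\|\le C\big(\sqrt{d/n}+\eta\sqrt{\log(1/\eta)}\big)
\]
with probability at least $1-d^{-4}$.
\end{theorem}

\paragraph{Comparison with \citet{DHL} and \citet{DL}.}
These papers obtain errors of the kind in Theorems~\ref{thm:heavy} and~\ref{thm:light} in nearly linear time. Two shortcuts make such algorithms linear in special regimes. Running them on a subsample is harmless if $n$ exceeds the necessary sample size by a polylogarithmic factor. Running them on block means is enough for \eqref{eq:rate} if $k/n$ is below an inverse polylogarithm. Neither shortcut applies when $\eta$ is constant and $n$ is of order $d$. Moreover, blocks give neither the rate of Theorem~\ref{thm:light} nor the per-sample weights used in the next section.

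\section{Robust supervised learning}\label{sec:learning}

\begin{assumption}\label{ass:loss}
The loss $\ell(\cdot,y)$ is convex and $B$-Lipschitz for every $y$, the risk $R$ is finite, and $\Sigma=\E[XX^\top]$ is finite and nonzero. The set $\Theta=\prod_j\Theta_j$ is a compact box with nonempty interior and diameter $\Delta$.
\end{assumption}

This covers the Huber, logistic, hinge and quantile losses. We filter the features once, without looking at the labels. We apply Theorem~\ref{thm:filter} to the $2n$ points $\pm X_i$, with $m=168k$ and failure probability $\delta/2$, and let $w_i$ be the smaller of the weights given to $X_i$ and $-X_i$. We then put
\[
R_w(\theta)=\frac1n\sum_iw_i\,\ell(X_i^\top\theta,Y_i),\qquad \epsilon^2=B^2\,\frac{\tr\Sigma+k\|\Sigma\|}{n},
\]
with $k$ as in \eqref{eq:k}.

\begin{proposition}\label{prop:uniform}
Under Assumptions~\ref{ass:data} and~\ref{ass:loss}, let $k\le c_0n$ and fix $\nu>0$. With probability at least $1-\delta$, we have $\sum_iw_i\|X_i\|^2\le15n\tr\Sigma$ and, for all $\theta\in\Theta$,
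\[
\big|R_w(\theta)-R_w(\theta^\star)-R(\theta)+R^\star\big|\le\frac\nu8\|\theta-\theta^\star\|^2+\frac{C\epsilon^2}{\nu}.
\]
\end{proposition}

\subsection{Coordinate gradient descent}

Suppose that $\ell'(\cdot,y)$ is $\gamma$-Lipschitz. Let $L_j=\frac\gamma n\sum_iw_i(X_i^j)^2$, where $X_i^j$ is the $j$-th feature of sample $i$, and let $L=\sum_jL_j$. Each iteration draws a coordinate $j$ with probability $p_j=\frac{L_j}{2L}+\frac1{2d}$ and sets
\[
\theta_j\gets\proj_{\Theta_j}\Big(\theta_j-\frac{\partial_jR_w(\theta)}{2Lp_j}\Big).
\]
If $L=0$ we leave $\theta$ unchanged. The step-sizes are observable. An iteration costs $O(n)$ if the products $X_i^\top\theta$ are kept in memory, exactly as for ERM.

\begin{theorem}\label{thm:cgd}
Under Assumptions~\ref{ass:data} and~\ref{ass:loss}, suppose that $k\le c_0n$, that $\ell'(\cdot,y)$ is $\gamma$-Lipschitz and that $R$ is $\lambda$-strongly convex on $\Theta$. With probability at least $1-\delta$, the iterates started from $\theta^{(0)}\in\Theta$ satisfy, for all $T$,
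\[
\E[R(\theta^{(T)})]-R^\star\le2\big(R(\theta^{(0)})-R^\star\big)\Big(1-\frac{\lambda}{160\gamma\tr\Sigma}\Big)^T+\frac{C\epsilon^2}{\lambda},
\]
where $\E$ averages over the choice of the coordinates.
\end{theorem}

\paragraph{Comparison with \citet{GM}.}
Up to an absolute constant, the convergence rate is the one they obtain with step-sizes based on the bounds $\gamma\Sigma_{jj}$. Under our assumptions, the main term of their statistical error for the trimmed mean is $\lambda^{-1}B^2\tr\Sigma\,(\eta+(d\log n+\log(1/\delta))/n)$. For isotropic features, each part of it is at least $d$ times larger than its counterpart in $\epsilon^2/\lambda$.

The term $\epsilon^2/\lambda$ cannot be improved in general, because the problem contains mean estimation. Take the Huber loss with threshold $1$ and $\Theta=[-d^{-1/2},d^{-1/2}]^d$. Let $(X,Y)$ be, with equal probabilities, either $(v,1+\|v\|)$ for a random vector $v$, or $\sqrt d$ times a uniform basis vector with label $0$. Then $R(\theta)-R^\star=\|\theta-\E v\|^2/4$ whenever $\E v\in\Theta$.

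\subsection{Training in linear time, with and without strong convexity}

The optimization itself also fits in time $O(nd)$. Start from $\theta^{(1)}\in\Theta$, draw $i_1,\dots,i_n$ independently and uniformly in $[n]$, and set
\[
\theta^{(t+1)}=\proj_\Theta\big(\theta^{(t)}-\beta_t\,w_{i_t}\ell'(X_{i_t}^\top\theta^{(t)},Y_{i_t})X_{i_t}\big),
\]
where $\ell'$ is any subderivative.

\begin{theorem}\label{thm:sgd}
Under Assumptions~\ref{ass:data} and~\ref{ass:loss} with $k\le c_0n$, each of the following holds with probability at least $1-\delta$, where $\E$ averages over $i_1,\dots,i_n$.
\begin{itemize}
\item[(a)] If $R$ is $\lambda$-strongly convex on $\Theta$, $\beta_t=\frac{4}{\lambda(t+1)}$ and $\wh\theta=\frac{2}{n(n+1)}\sum_{t\le n}t\,\theta^{(t)}$, then $\E[R(\wh\theta)]-R^\star\le C\epsilon^2/\lambda$.
\item[(b)] If $\beta_t=\Delta/(B^2\sum_iw_i\|X_i\|^2)^{1/2}$, read as $0$ when the sum vanishes, and $\wh\theta=\frac1n\sum_{t\le n}\theta^{(t)}$, then $\E[R(\wh\theta)]-R^\star\le C\Delta\epsilon$.
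\end{itemize}
When $1/\delta$ is bounded by a fixed power of $N$, filtering and training together take expected time $O(nd)$.
\end{theorem}

\section{Related works}

Efficient estimators whose error is free of polynomial factors in $d$ begin with \citet{DKK16} and \citet{LRV}. The former introduced the spectral filter and the accounting of removed inliers against removed outliers that we use; see \citet{DKK17} for bounded covariance. Nearly linear time was reached through packing and covering semidefinite programs \citep{CDG,DL}, matrix multiplicative weights \citep{DHL,HLZ}, and high powers of the covariance matrix \citep{DKPP}. These are the closest works. They apply a polynomial of logarithmic degree to fresh random vectors after each change of weights, whereas a stage of our filter performs one multiplication by $A_w$ per change. Recent analyses of reweighting and of fast regression are given by \citet{ORT} and \citet{ABCS}.

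That random rounding to very few bits barely changes the spectrum is due to \citet{AM}, and the dither with constant variance in the proof of Theorem~\ref{thm:light} is classical \citep{GS}. Lemma~\ref{lem:product} belongs to the family of Four Russians methods \citep{ADKF}. The mailman algorithm of \citet{LZ} saves one logarithm in matrix-vector products after linear preprocessing, and \citet{W} saves two over finite semirings after superlinear preprocessing. What is new here is a filter that these savings are enough to make linear.

On the statistical side, Lemma~\ref{lem:subset} below combines the Gaussian rounding of \citet{DL} with the minimax argument of \citet{DKP}. Filtering the features before minimizing a Lipschitz loss is the approach of \citet{PJL} for linear regression, and \citet{CLL} prove optimal rates for such losses with implicit median-of-means estimators. The fast regression algorithms of \citet{CATJFB} and \citet{JLST} have running times that involve logarithmic factors and a power of the condition number. They also cover the square loss, which Section~\ref{sec:learning} does not.

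\section{Conclusion}

Optimal robustness to outliers and heavy tails costs only a constant factor more than averaging, in every dimension. The result is theoretical. Our constants are large and have not been optimized, and we report no experiments. Like all Four Russians methods, the last two logarithms are gained from unit-cost memory addressing and need dense data. We leave open whether a time proportional to the number of nonzero entries is possible, and whether Theorem~\ref{thm:sgd} extends to the square loss.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We have $0\preceq D_w\preceq I$ and, for $w\ne0$ and any $c\in\R^d$,
\begin{equation}\label{eq:pairs}
M_w(V)=\frac1{2|w|}\sum_{i,j}w_iw_j(v_i-v_j)\sq=\sum_iw_i(v_i-c)\sq-|w|(\bar v_w-c)\sq .
\end{equation}
If $0\ne u\le w$ and $u\neq w$, the decomposition of variance reads $M_w=M_u+M_{w-u}+\frac{|u||w|}{|w|-|u|}(\bar v_w-\bar v_u)\sq$. Hence, for $0\ne u\le w$,
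\begin{equation}\label{eq:anova}
M_u\preceq M_w\qquad\text{and}\qquad\|\bar v_w-\bar v_u\|^2\le\Big(\frac1{|u|}-\frac1{|w|}\Big)\|M_w-M_u\| .
\end{equation}
Let $c$ be a median of reals $t_1,\dots,t_n$, let $|G|\ge3n/4$ and let $t\in\R$. At least $n/4$ indices of $G$ satisfy $|t_i-t|\ge|c-t|$. This gives the first inequality below, and the choice $t=\bar t_G$ gives the second:
\begin{equation}\label{eq:median}
(c-t)^2\le\frac4n\sum_{G}(t_i-t)^2,\qquad\sum_G(t_i-c)^2\le5\sum_G(t_i-\bar t_G)^2 .
\end{equation}

\begin{lemma}\label{lem:trim}
Given the scores, trimming on $J$ takes time $O(n)$ and yields $\sum_Jw'_is_i\le2\vartheta$. If $\sum_{J\cap G}w_is_i\le\vartheta$, at most half of the weight it removes comes from $G$.
\end{lemma}

\begin{proof}
If weight is removed, then $w'_is_i\le w_i\min(s_i,\tau)$ on $J$, which gives the bound. Index $i\in J$ loses $w_i\min(s_i,\tau)/\tau$. These losses sum to $2\vartheta/\tau$ over $J$ and to at most $\vartheta/\tau$ over $J\cap G$. To find $\tau$, evaluate the monotone piecewise linear function $\tau\mapsto\sum_Jw_i\min(s_i,\tau)$ at the median of its breakpoints. Half of the terms are affine on the side that contains the solution, so they can be merged, and we recurse on the other half.
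\end{proof}

\begin{lemma}\label{lem:transfer}
Let $x_1,\dots,x_p$ be i.i.d.\ and regular, with $\E x_l\sq=P$ and $p\ge1536\log(8\rho)$. Let $(e_j)$ be finitely many fixed vectors, and let $\omega_j\in[0,1]$ depend arbitrarily on the probes. Then
\[
\E\sum_j\omega_j\,e_j^\top Pe_j\le768\,\E\sum_j\omega_j\,e_j^\top\wh Pe_j+\frac1{8\rho}\sum_je_j^\top Pe_j .
\]
\end{lemma}

\begin{proof}
By the Paley--Zygmund inequality, $(e_j^\top x_l)^2\ge e_j^\top Pe_j/2$ with probability at least $1/192$. By Chernoff's bound this happens for at least $p/384$ indices $l$, except with probability $\exp(-p/1536)\le1/(8\rho)$. In that case $e_j^\top Pe_j\le768\,e_j^\top\wh Pe_j$. Otherwise we bound $\omega_j$ by $1$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\kappa=0$ and $m\le n/8$, then for every $\Gamma>0$ the default rule is sound on $\cW=\{0\}\cup\{w:|w|\ge n-4m\}$.
\end{lemma}

\begin{proof}
Only the inequality needs a proof, and we may assume $w\ne0$. For the pairs with $w_iw_j>0$, let $e_{ij}=\sqrt{w_iw_j/n}\,(z_i-z_j)$. By \eqref{eq:pairs}, $\sum e_{ij}\sq\preceq2A_w\preceq2\rho\Gamma I$. Let $\omega_{ij}=nw_i'w_j'/(2|w'|w_iw_j)$ if $w'\ne0$, and $\omega_{ij}=0$ otherwise. Then $\omega_{ij}\le1$, because $|w'|\ge n/2$ when $w'\neq0$, and $\sum\omega_{ij}e_{ij}\sq=A_{w'}$. By \eqref{eq:pairs} and Lemma~\ref{lem:trim}, $\tr(A_{w'}\wh P)\le\sum_iw_i's_i\le2\vartheta$. Lemma~\ref{lem:transfer} now gives $\E\tr(A_{w'}P)\le(1536\cdot10^{-5}+1/4)\Gamma\tr P$.
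\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}

\paragraph{Step 1. The law of an unused probe.}
Let $A_t$ be the matrix $A_w$ after the trimming of round $t$. By \eqref{eq:anova} and soundness,
\[
\rho\Gamma I\succeq A_1\succeq\dots\succeq A_T\succeq0 .
\]
For the analysis we add one probe that goes through all $T$ rounds and is never used for trimming. In this proof $x_t$ denotes the value of a probe at the start of round $t$, so that
\begin{equation}\label{eq:rec}
x_{t+1}=ab\,A_tx_t+bZ^\top\zeta_t+\zeta_t',
\end{equation}
where $\zeta_t$ and $\zeta_t'$ are the two rounding errors of line~5.

Let $\cH_t$ be generated by all the random variables drawn for groups $1,\dots,t$. The weights of the first $t$ rounds are $\cH_t$-measurable, and each probe has its own random variables. So, conditionally on $\cH_{t-1}$, the values $x_t$ of the probes not yet discarded are i.i.d. Call $P_t$ their conditional second moment matrix. For a remaining probe outside group $t$, conditioning further on $\cH_t$ does not change the law of $x_t$.

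Under this conditional law, the entries of $x_1,\zeta_1,\zeta_1',\dots,\zeta_{t-1},\zeta_{t-1}'$ form a martingale difference sequence, bounded by $2$, with conditional variances in $[1,5/4]$. By \eqref{eq:rec}, any $e^\top x_t$ is a linear combination of these entries with nonrandom coefficients $\alpha_l$. Therefore
\begin{equation}\label{eq:orth}
e^\top P_te\ge\sum_l\alpha_l^2 .
\end{equation}
Replacing the entries one at a time, from last to first, by independent uniform variables on $\{-2,2\}$ can only increase the expectation of a convex function. So the fourth moment of $e^\top x_t$ is at most $48(\sum_l\alpha_l^2)^2$, and $x_t$ is conditionally regular. Soundness gives
\[
\E[\tr(A_tP_t)\mid\cH_{t-1}]\le\tfrac12\Gamma\tr P_t .
\]

\paragraph{Step 2. The probes stay small.}
We have $A_t^2\preceq\rho\Gamma A_t$ and $(ab)^2=1/(\rho\Gamma^2)$, and \eqref{eq:pre} gives $b^2\|Z\|_F^2\le d/\rho\le d/2$. By \eqref{eq:rec},
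\[
\E\tr P_{t+1}\le\frac1\Gamma\E\tr(A_tP_t)+\frac54b^2\|Z\|_F^2+\frac54d\le\frac12\E\tr P_t+2d .
\]
Since $\tr P_1=d$, we get $\E\tr P_t\le4d$ for all $t\le T+1$. Also $\|D_wZx\|^2\le x^\top(A_w+\kappa I)x$, so $\E\|y\|^2\le a^2(\Gamma/2+\kappa)4d+5n/4\le6n$.

\paragraph{Step 3. A large eigenvalue would make them grow.}
Let $\xi=\|A_T\|$ and suppose that $\xi>0$. Let $u_T$ be a unit leading eigenvector of $A_T$, and define $u_{t-1}=A_tu_t$ for $t=T,\dots,1$. We claim that
\[
u_t^\top A_tu_t\ge\xi\|u_t\|^2\qquad\text{and}\qquad\|u_{t-1}\|\ge\xi\|u_t\| .
\]
The first inequality holds at $t=T$. Suppose that it holds at $t$. The numbers $\mu_j=u_t^\top A_t^ju_t$ are log-convex in $j$, so $\mu_3/\mu_2\ge\mu_2/\mu_1\ge\mu_1/\mu_0\ge\xi$. This gives the second inequality at $t$. For $t\ge2$ it also gives $u_{t-1}^\top A_{t-1}u_{t-1}\ge\mu_3\ge\xi\|u_{t-1}\|^2$, because $A_{t-1}\succeq A_t$. The claim follows.

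In $u_T^\top x_{T+1}$, the coefficient vector of $x_1$ is $(ab)^Tu_0$ and that of $\zeta_1$ is $(ab)^{T-1}bZu_1$. Since $Z^\top Z\succeq A_1$, we have $\|Zu_1\|^2\ge\xi^{2T-1}$. By \eqref{eq:orth},
\[
\tr P_{T+1}\ge(ab\xi)^{2T}\Big(1+\frac1{a^2\xi}\Big)\ge(ab\xi)^{2T}\Big(1+\frac d{nN}\Big)\ge(ab\xi)^{2T}\frac{d}{N^2},
\]
where we used $\xi\le\rho\Gamma\le N\Gamma$. With Step~2 this yields $\E(ab\xi)^{2T}\le4N^2$. If $\xi>\rho^{3/4}\Gamma$, then $(ab\xi)^{2T}>\rho^{T/2}\ge N^8$. Markov's inequality concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

By symmetry we only treat $Z$. Let $h=\lfloor\frac17\log_2N\rfloor$, and call \emph{word} a vector $c\in\Z^h$ with $\|c\|_1\le h$. A word is encoded by an integer below $8^h$: for each coordinate write a sign bit, then $|c_l|$ ones, then a zero, and pad the result to $3h$ bits. Every $u\in\Z^h$ is a sum of
\[
\nu(u)=\lceil\|u\|_1/h\rceil\le1+\|u\|/\sqrt h
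\]
words, whose codes are found greedily in time $O(h+\|u\|_1)=O(h+\|u\|^2)$.

The preprocessing cuts $Z$ into $\lceil n/h\rceil$ strips of $h$ rows, padding with zeros, and stores the codes for each column of each strip. This takes time $O(nd+\|Z\|_F^2)=O(nd)$. It also builds a decoding table.

Split the given vectors into $\lceil q/h\rceil$ batches, again padding with zeros, and let $W\in\Z^{d\times h}$ be one batch. Encoding its rows $u_1',\dots,u_d'$ takes time $O(dh+\|W\|_F^2)$. For a strip with columns $u_1,\dots,u_d$, the corresponding block of $ZW$ is
\[
\sum_{j=1}^du_ju_j'^\top=\sum_{c,c'}H(c,c')\,cc'^\top ,
\]
where $H(c,c')$ counts, with multiplicity, the indices $j$ for which $c$ occurs in $u_j$ and $c'$ occurs in $u_j'$. The array $H$ has at most $64^h\le N^{6/7}$ cells. Clearing it and evaluating the right-hand side take time $O(64^hh^2)=O(d)$. Filling it takes one scan of the $d$ indices and
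\[
\sum_j\nu(u_j)\nu(u_j')\le\sum_j\Big(2+\frac{\|u_j\|^2+\|u_j'\|^2}{h}\Big)
\]
increments. Summing over the strips and using $h^2\le n$, the batch costs $O(nd/h+n\|W\|_F^2/h^2)$. Summing over the batches gives $O\big(\frac{nd}{h^2}(h+q+\Lambda)\big)$. \qed

\subsection{Proof of Theorem~\ref{thm:filter}}

Let $G$ minimize $\|M_G(V)\|$ among the sets with $|G|\ge n-m$, and call $\Omega$ the minimum.

\paragraph{Step 1. Pruning and rounding.}
For every $G_1$ with $|G_1|\ge n-m$, the choice of $\cF$ and \eqref{eq:median} give
\[
\|V'\|_F^2\le\sum_{G_1}\|v_i-c\|^2\le5\tr M_{G_1}(V).
\]
By \eqref{eq:pairs}, the trace bound thus holds for all weights that vanish on $\cF$. Since $M_G$ has rank at most $N$, we also get $\|V'\|_F^2\le5N\Omega$. This gives the norm bound when the algorithm stops at line~3.

Otherwise, $\|Z\|_F\le2\sqrt{nd}$. The matrix $\Xi=Z-V'/\sigma$ has independent centered entries, each in an interval of length one. Hoeffding's inequality, on $1/4$-nets of the two unit spheres of sizes at most $9^n$ and $9^d$, shows that $\|\Xi\|^2\le8(n+d)$ except with probability $e^{-n-d}$. We assume this from now on. Since $\sigma^2nd/N\le5\Omega$ and $n+d\le2nd/N$, for all weights $u$ we have
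\begin{equation}\label{eq:perturb}
\big|\sigma\|M_u(Z)\|^{1/2}-\|M_u(V')\|^{1/2}\big|\le\sigma\|\Xi\|\le9\sqrt\Omega .
\end{equation}
The set $G'=G\setminus\cF$ misses at most $2m$ indices, and $M_{G'}(V')=M_{G'}(V)\preceq M_G(V)$. Hence $\sigma^2\|M_{G'}(Z)\|\le100\,\Omega$.

\paragraph{Step 2. The search for $\Gamma$.}
Say that a stage \emph{fails} if its output violates $\|A_{w'}\|\le\rho^{3/4}\Gamma$. Every level that is tried satisfies $N\Gamma\ge4nd\ge\|Z\|_F^2$. So \eqref{eq:pre} holds at the start of each run, with $\cW$ as in Lemma~\ref{lem:sound}, and keeps holding until a stage fails.

If $\Gamma\ge5\cdot10^5\|M_{G'}(Z)\|$, then \eqref{eq:median} gives $\sum_{G'}s_i\le\vartheta$ at every trimming. By Lemma~\ref{lem:trim}, the run then removes a total weight of at most $2(n-|G'|)\le4m$ and does not return $0$. So at all times
\[
\sigma^2\Gamma_-\le\sigma^2\max\big(4nd/N,\ 5\cdot10^5\|M_{G'}(Z)\|\big)\le C\Omega .
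\]
The inequality $\|M_w(Z)\|\le r\Gamma_-$ holds at line~5, and both branches of line~8 preserve it if no stage fails. At the end $r<8$, so $\|M_w(V')\|\le C\Omega$ by \eqref{eq:perturb}. After the entries in $\cF$ are set to zero, we have $|w|\ge n-5m$ in all cases, and $\|M_w(V)\|\le C\Omega$ if no stage has failed.

\paragraph{Step 3. Running time.}
A stage has $T\le17\log N/\log\rho$ rounds and $pT=O(\log N)$ probes. Along a run, $\log\rho$ decreases geometrically, so $\mathtt{Run}(\cdot,\cdot,\rho_*)$ has at most $68\log N/\log\rho_*$ rounds. Along the search, $\log r$ decreases geometrically too, so there are $O(\log N)$ rounds in all. The number $\Pi$ of vectors $x$ and $y$ that are generated depends only on $N$ and is $O(\log^2N)$.

We abandon the attempt, and start again from line~5, as soon as the total load of these vectors exceeds $24\Pi$. All integers then have polynomial magnitude. Each round calls Lemma~\ref{lem:product} once for $Z$ and once for $Z^\top$, so the products of one attempt cost
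\[
O\Big(\frac{nd}{\log^2N}\big(\log^2N+\Pi+24\Pi\big)\Big)=O(nd).
\]
Medians, trimming, products with $D_w$ and rounding cost $O(n+d)$ per vector, hence $O((n+d)\log^2N)=O(nd)$ in all. Lines 2 to 4 cost $O(nd)$ by linear-time selection.

Consider an attempt that is allowed to run to its end. By Proposition~\ref{prop:stage}, some stage fails with probability $f=O(N^{-6}\log N)$. The stages that start with \eqref{eq:pre} satisfied have expected total load at most $6\Pi$. So an attempt is abandoned with probability at most $1/4+f\le1/2$, and the expected time is $O(nd)$. The attempt that completes contains a failed stage with probability at most $2f$. For $N_0$ large, the overall error probability is at most $2f+e^{-n-d}\le N^{-5}$.

\paragraph{Step 4. Amplification.}
Compute $K=\lceil\log(1/\delta)/\log N\rceil$ independent outputs $w^1,\dots,w^K$, and let $w_i$ be the $\lceil K/4\rceil$-th smallest of $w_i^1,\dots,w_i^K$. Then $1-w_i\le\frac4K\sum_l(1-w_i^l)$, so $|w|\ge n-20m\ge n/2$.

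Except with probability $2^KN^{-5K/4}\le\delta$, fewer than $K/4$ outputs violate the norm bound. For any $i$ and $j$, more than $K/4$ of the correct outputs then satisfy both $w_i^l\ge w_i$ and $w_j^l\ge w_j$. Hence $w_iw_j\le\frac4K\sum_{l\text{ correct}}w_i^lw_j^l$, and \eqref{eq:pairs} gives $\|M_w(V)\|\le8C\Omega$.

Finally, for any $G_1$ with $|G_1|\ge n-m$, the weights $u=w\one_{G_1}$ satisfy $|u|\ge n-21m$, $u\le w$ and $u\le\one_{G_1}$. Two applications of \eqref{eq:anova} give the bound on $\|\bar v_w-\bar v_{G_1}\|$. \qed

\subsection{Proof of Theorem~\ref{thm:heavy}}

\begin{lemma}\label{lem:subset}
Let $X_1,\dots,X_n$ be i.i.d.\ with $\E X_i\sq=S\neq0$, and let $k\ge1$. With probability at least $1-2e^{-k}$, there is a set $G$ with $|G|\ge n-83k$ such that
\[
\Big\|\sum_GX_i\sq\Big\|\le80n\Big(\|S\|+\frac{\tr S}k\Big)\qquad\text{and}\qquad\sum_G\|X_i\|^2\le3n\tr S .
\]
\end{lemma}

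\begin{proof}
Let $\tau^2=\frac nk(\|S\|+\tr S/k)$ and $F=\sup_{\|e\|\le1}\sum_i\min((e^\top X_i)^2/\tau^2,1)$. Each summand is $(2/\tau)$-Lipschitz in $e^\top X_i$, so symmetrization and contraction give
\[
\E F\le n\|S\|/\tau^2+4\sqrt{n\tr S}/\tau\le5k .
\]
A supremum of sums of independent $[0,1]$-valued terms is self-bounding, so $\log\E\exp(F)\le1.72\,\E F$ \citep[Theorem~6.12]{BLM}. Hence $F\le10k$ except with probability $e^{-k}$.

Let $P\succeq0$ have unit trace and let $g\sim\mathcal N(0,P)$. A standard Gaussian $g_0$ satisfies $\E\min(g_0^2,1)\ge1/2$, so
\[
\sum_i\min\Big(\frac{X_i^\top PX_i}{\tau^2},1\Big)\le2\,\E_g\sum_i\min\Big(\frac{(g^\top X_i)^2}{\tau^2},1\Big)\le2F\,\E\max(1,\|g\|^2)\le40k .
\]
Since $\min(t,1)=\min_{u\in[0,1]}(ut+1-u)$, the minimax theorem provides $u\in[0,1]^n$ with $\|\sum_iu_iX_i\sq\|/\tau^2+\sum_i(1-u_i)\le40k$. The set $\{i:u_i\ge1/2\}$ misses at most $80k$ indices and satisfies the first bound.

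By Chernoff's bound, $\sum_i\min(k\|X_i\|^2/(n\tr S),1)\le3k$ except with probability $e^{-k}$. Removing the at most $3k$ indices at which this minimum equals $1$ gives the second bound.
\end{proof}

Apply the lemma to the $40m$ clean block means, centered at $\mu$, whose second moment is $S=\Sigma/\lfloor n/(40m)\rfloor\preceq Ck\Sigma/n$. (If $\Sigma=0$ its conclusion is trivial.) Remove from the resulting set the at most $k$ corrupted blocks. We are left with a set $G$ that misses at most $m$ blocks, and on which the observed block means $v_i$ satisfy
\[
\Big\|\sum_G(v_i-\mu)\sq\Big\|\le Cm\,\frac{k\|\Sigma\|+\tr\Sigma}{n}.
\]
By \eqref{eq:pairs}, the left-hand side bounds both $\|M_G\|$ and $|G|\,\|\bar v_G-\mu\|^2$. The last inequality of Theorem~\ref{thm:filter} then gives \eqref{eq:rate}, except with probability $2e^{-k}+\delta/2\le\delta$. The block means cost $O(nd)$, and the filter runs on $O(k)$ rows. \qed

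\subsection{Proof of Theorem~\ref{thm:light}}

\paragraph{Step 1. The algorithm.}
Let $m=\max(1,\lfloor\eta n\rfloor)$ and $\Gamma_1=C_1(\sqrt{nd}+m\log(en/m))$. The constant $C_1\ge1$ is chosen large, and then $c_0$ is chosen small. In particular $m\le\Gamma_1\le n/4$.

Replace each entry $t$ of the data by $\lfloor t+U+U'-1/2\rfloor$, with fresh $U,U'$ uniform on $[0,1)$. The error is centered and bounded. Conditioning on $U'$ shows that its variance is $1/12+1/6=1/4$ for every $t$. Let $c$ be the coordinate-wise lower median of the rounded rows, and let $\cF$ index the $m$ rows farthest from it. Subtract $c$ from all rows and set those in $\cF$ to zero, which gives $Z$. If $\|Z\|_F^2>16nd$, return $c$.

Put $w^0=\one_{[n]\setminus\cF}$, $\kappa=\frac54n-3\Gamma_1$ and $\Gamma=14\cdot10^5\,\Gamma_1$. Compute $w=\mathtt{Run}(w^0,\Gamma,2)$ with the rule that trims on the set $J$ of the $m$ indices with largest $w_is_i$. Attempts are abandoned as in the proof of Theorem~\ref{thm:filter}, and at most $\lceil10\log_2d\rceil$ are made. If $d<N_0$, simply take $w=w^0$. Return $c+\bar z_w$, or $c$ if no nonzero $w$ was obtained.

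\paragraph{Step 2. A good event.}
Round the clean sample with the same dithers, and let $\chi_i$ be its $i$-th row minus $\mu$. The $\chi_i$ are i.i.d., centered and sub-Gaussian, with covariance $\frac54I$. For $q$ such vectors, $\|\sum\chi_i\sq-\frac54qI\|\le C(\sqrt{q(d+t)}+d+t)$ with probability $1-2e^{-t}$ \citep[Theorem~4.6.1]{V}. We use this with a union bound over the sets of size $3m$, together with the sub-Gaussian tail of $\sum_i\chi_i$. Except with probability $e^{-5d}$,
\[
\Big\|\sum_i\chi_i\sq-\tfrac54nI\Big\|\le\Gamma_1,\qquad\max_{|I'|\le3m}\Big\|\sum_{I'}\chi_i\sq\Big\|\le\Gamma_1,\qquad\Big\|\sum_i\chi_i\Big\|^2\le C_1nd .
\]
We assume this, and put $\mu'=\mu-c$ and $G=[n]\setminus(\cO\cup\cF)$, so that $z_i-\mu'=\chi_i$ on $G$. By \eqref{eq:median},
\begin{equation}\label{eq:centers}
\|\mu'\|^2\le6d\qquad\text{and}\qquad(c_l-x_l^\top\mu')^2\le6\|x_l\|^2\ \text{ for every probe}.
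\end{equation}
The choice of $\cF$ gives $\|Z\|_F^2\le\sum_i\|\chi_i+\mu'\|^2\le15nd$, which implies the last condition of \eqref{eq:pre}.

\paragraph{Step 3. Admissible weights.}
Let $\cW$ be the set of $w\le w^0$ with $\sum_G(w_i^0-w_i)\le\sum_\cO(w_i^0-w_i)$. For $w\in\cW$ let $u=w\one_G$ and $H_w=\sum_\cO w_i(z_i-\mu')\sq$. The vector $\one-u$ has total weight at most $3m$, so it is a convex combination of indicators of sets of size at most $3m$. Therefore $\|\sum_i(1-u_i)\chi_i\sq\|\le\Gamma_1$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:light1}
\|\bar z_u-\mu'\|\le\frac2n\big(\sqrt{C_1nd}+\sqrt{3m\Gamma_1}\big)\le\sqrt{\Gamma_1/n},
\end{equation}
where the last step uses that $c_0$ is small. By \eqref{eq:pairs} we get $M_u(Z)\succeq\kappa I$. With \eqref{eq:pairs} and \eqref{eq:anova}, it follows that
\begin{equation}\label{eq:light2}
0\preceq A_w\preceq H_w+4\Gamma_1I\qquad\text{and}\qquad\|\bar z_w-\bar z_u\|^2\le\frac{4m}{n^2}\|A_w\| .
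\end{equation}
In the other direction, \eqref{eq:pairs} gives $\|H_w\|\le\|A_w\|+n\|\bar z_w-\mu'\|^2\le2\|A_w\|+2\Gamma_1$.

\paragraph{Step 4. Soundness.}
By Step~2 and \eqref{eq:centers}, $\sum_{J\cap G}s_i\le(2\Gamma_1+12m)\tr\wh P\le\vartheta$. So the rule preserves $\cW$, by Lemma~\ref{lem:trim}. Since $|\cO\setminus J|\le|J\setminus\cO|$, the choice of $J$ gives $\sum_{\cO\setminus J}w_is_i\le\sum_{J\cap G}w_is_i\le\vartheta$. Hence $\sum_\cO w_i's_i\le3\vartheta$, and \eqref{eq:centers} yields
\[
\tr(H_{w'}\wh P)\le6\vartheta+12m\tr\wh P\le96\,\Gamma_1\tr\wh P .
\]
If $\|A_w\|\le\rho\Gamma$, then $\|H_w\|\le3\rho\Gamma$. Apply Lemma~\ref{lem:transfer} with $e_i=\sqrt{w_i}(z_i-\mu')$ and $\omega_i=w_i'/w_i$, for the $i\in\cO$ with $w_i>0$. With \eqref{eq:light2}, it gives
\[
\E\tr(A_{w'}P)\le\big(4\Gamma_1+768\cdot96\,\Gamma_1+\tfrac38\Gamma\big)\tr P\le\tfrac12\Gamma\tr P .
\]

\paragraph{Step 5. Conclusion.}
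Since $|\cO\setminus\cF|\le|\cF\setminus\cO|$, we have
\[
\sum_{\cO\setminus\cF}\|z_i\|^2\le\sum_{\cF\setminus\cO}\|\chi_i+\mu'\|^2\le14d\,\Gamma_1 .
\]
So $\tr H_{w^0}\le40d\,\Gamma_1$ and $\|A_{w^0}\|\le d\,\Gamma=N\Gamma$. If $d<N_0$, this already gives $\|A_w\|\le C\Gamma$. Otherwise \eqref{eq:pre} holds at the start of the run, and Step~3 of the proof of Theorem~\ref{thm:filter} applies. It gives $\|A_w\|\le2\Gamma$ except with probability $d^{-5}+d^{-10}$, after at most two attempts on average. Outside the good event there are $O(\log d)$ attempts, which does not change the order of the expected time.

By \eqref{eq:light1} and \eqref{eq:light2}, the error is at most $C(\sqrt{d/n}+\sqrt{m\Gamma_1}/n)$. The claim follows from $2m\sqrt{nd}\le m^2+nd$. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

Let $s^2=\|\Sigma\|+\tr\Sigma/k$ and $\tau=s\sqrt{n/k}$, so that $\epsilon=Bs^2/\tau=B\tau k/n$. Apply Lemma~\ref{lem:subset} to the clean features and remove $\cO$ from the resulting set. The remaining points and their opposites form a set with mean zero that misses at most $168k$ of the points $\pm X_i$. The symmetric weights $(w,w)$ also have mean zero and lie below the output of the filter. By Theorem~\ref{thm:filter} and \eqref{eq:anova}, except with probability $2e^{-k}+\delta/2$,
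\begin{equation}\label{eq:weights}
\sum_i(1-w_i)\le Ck,\qquad\Big\|\sum_iw_iX_i\sq\Big\|\le Cns^2,\qquad\sum_iw_i\|X_i\|^2\le15n\tr\Sigma .
\end{equation}

Fix an integer $j\ge0$ and let $r=2^j\epsilon/\nu$. For $\theta\in\Theta$ with $\|\theta-\theta^\star\|\le r$, let $f_\theta(x,y)=\ell(x^\top\theta,y)-\ell(x^\top\theta^\star,y)$, and let $\tilde f_\theta$ be $f_\theta$ clipped to $[-Br\tau,Br\tau]$. Then
\[
|f_\theta-\tilde f_\theta|\le\frac{f_\theta^2}{Br\tau}\le\frac{B\,(x^\top(\theta-\theta^\star))^2}{r\tau}.
\]
So clipping changes $\E f_\theta$, and by \eqref{eq:weights} also $\frac1n\sum_iw_if_\theta(X_i,Y_i)$, by at most $Cr\epsilon$. The weighted average of $\tilde f_\theta$ differs from its plain average $P_n\tilde f_\theta$ over the clean sample by at most $CkBr\tau/n=Cr\epsilon$.

It remains to bound $F_j=\sup_\theta|P_n\tilde f_\theta-\E\tilde f_\theta|$. Symmetrization and contraction give $\E F_j\le4Br\sqrt{\tr\Sigma/n}\le4r\epsilon$. The functions are bounded by $Br\tau$ and have variance at most $B^2r^2\|\Sigma\|$. By Bousquet's inequality \citep[Theorem~12.5]{BLM}, except with probability $e^{-k-j}$,
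\[
F_j\le2\E F_j+Br\sqrt{2\|\Sigma\|(k+j)/n}+3Br\tau(k+j)/n\le C(1+j)r\epsilon .
\]
The total failure probability, over all $j$, is at most $4e^{-k}+\delta/2\le\delta$.

Given $\theta$, take the smallest $j\ge0$ with $\|\theta-\theta^\star\|\le2^j\epsilon/\nu$. The deviation at $\theta$ is at most $C(1+j)2^j\epsilon^2/\nu\le(4^{j-1}/8+C')\epsilon^2/\nu$, for an absolute constant $C'$. If $j\ge1$, then $4^{j-1}\epsilon^2/\nu\le\nu\|\theta-\theta^\star\|^2$, and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:cgd}}

The argument follows \citet{RT}. Write $\cE=R-R^\star$ and $\cE_w=R_w-R_w(\theta^\star)$. Strong convexity gives $\cE(\theta)\ge\frac\lambda2\|\theta-\theta^\star\|^2$. By Proposition~\ref{prop:uniform} with $\nu=\lambda$, we have $L\le15\gamma\tr\Sigma$ and, with $e_0=C\epsilon^2/\lambda$,
\begin{equation}\label{eq:sandwich}
\tfrac34\cE\le\cE_w+e_0\le\tfrac54\cE+2e_0\quad\text{on }\Theta .
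\end{equation}
If $L=0$, then $\cE_w=0$ and we are done. Otherwise let $s=\lambda/(80\gamma\tr\Sigma)$. Since $\lambda\le\gamma\Sigma_{jj}$ for every $j$, we have $s\le1/(2d)\le p_j$.

Because $2Lp_j\ge L_j$, an increment $h$ of coordinate $j$ increases $R_w$ by at most $h\,\partial_jR_w(\theta)+Lp_jh^2$. The update minimizes this bound over the feasible $h$, and $h=s(\theta_j^\star-\theta_j)/p_j$ is feasible. Averaging over $j$ and using convexity, the next iterate $\theta^+$ satisfies
\[
\E\,\cE_w(\theta^+)\le(1-s)\cE_w(\theta)+s^2L\|\theta-\theta^\star\|^2 .
\]
Let $\Phi=\cE_w+e_0$. By \eqref{eq:sandwich}, $\|\theta-\theta^\star\|^2\le\frac8{3\lambda}\Phi(\theta)$, so the last term is at most $s\Phi(\theta)/2$. Hence $\E\Phi(\theta^+)\le(1-s/2)\Phi(\theta)+se_0$, and
\[
\E\Phi(\theta^{(T)})\le(1-s/2)^T\Phi(\theta^{(0)})+2e_0 .
\]
We conclude with \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

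We keep the notation of the previous proof. Let $g^2=\frac{B^2}n\sum_iw_i\|X_i\|^2$, so that $g^2\le15n\epsilon^2$ on the event of Proposition~\ref{prop:uniform}. Let $d_t=\E\|\theta^{(t)}-\theta^\star\|^2$. The stochastic subgradients are unbiased for $R_w$ and have second moment at most $g^2$, so
\begin{equation}\label{eq:sgd}
d_{t+1}\le d_t-2\beta_t\,\E\,\cE_w(\theta^{(t)})+\beta_t^2g^2 .
\end{equation}

For (a), \eqref{eq:sandwich} gives $\cE_w(\theta)\ge\frac14\cE(\theta)+\frac\lambda4\|\theta-\theta^\star\|^2-e_0$. As in \citet{LSB}, multiply \eqref{eq:sgd} by $t/\beta_t$ to get
\[
t\Big(\tfrac12\E\,\cE(\theta^{(t)})-2e_0\Big)\le\frac\lambda4\big(t(t-1)d_t-t(t+1)d_{t+1}\big)+\frac{4g^2}\lambda .
\]
Summing over $t\le n$ and using convexity gives $\E\,\cE(\wh\theta)\le4e_0+16g^2/(\lambda n)\le C\epsilon^2/\lambda$.

For (b), Proposition~\ref{prop:uniform} with $\nu=\epsilon/\Delta$ gives $|\cE_w-\cE|\le C\Delta\epsilon$ on $\Theta$. If $g=0$, then $\cE_w=0$. Otherwise, summing \eqref{eq:sgd} gives $\E\,\cE_w(\wh\theta)\le\Delta g/\sqrt n\le4\Delta\epsilon$.

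Each of the $n$ steps costs $O(d)$, and the cost of the filter is given by Theorem~\ref{thm:filter}. \qed

\begin{thebibliography}{99}\small

\bibitem[Achlioptas and McSherry(2007)]{AM}
D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 54(2), 2007.

\bibitem[Adil et~al.(2026)]{ABCS}
D.~Adil, J.~B{\l}asiok, H.~Chen and D.~N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

\bibitem[Arlazarov et~al.(1970)]{ADKF}
V.~Arlazarov, E.~Dinic, M.~Kronrod and I.~Farad\v{z}ev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Dokl.}, 11, 1970.

\bibitem[Blum et~al.(1973)]{blum}
M.~Blum, R.~Floyd, V.~Pratt, R.~Rivest and R.~Tarjan. Time bounds for selection. \emph{J. Comput. System Sci.}, 7(4), 1973.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

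\bibitem[Cheng et~al.(2019)]{CDG}
Y.~Cheng, I.~Diakonikolas and R.~Ge. High-dimensional robust mean estimation in nearly-linear time. \emph{SODA}, 2019.

\bibitem[Cherapanamjeri et~al.(2020)]{CATJFB}
Y.~Cherapanamjeri, E.~Aras, N.~Tripuraneni, M.~Jordan, N.~Flammarion and P.~Bartlett. Optimal robust linear regression in nearly linear time. arXiv:2007.08137, 2020.

\bibitem[Chinot et~al.(2020)]{CLL}
G.~Chinot, G.~Lecu\'e and M.~Lerasle. Robust statistical learning with Lipschitz and convex loss functions. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem[Depersin and Lecu\'e(2022)]{DL}
J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.}, 50(1), 2022.

\bibitem[Diakonikolas et~al.(2016)]{DKK16}
I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.

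\bibitem[Diakonikolas et~al.(2017)]{DKK17}
I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Being robust (in high dimensions) can be practical. \emph{ICML}, 2017.

\bibitem[Diakonikolas et~al.(2020)]{DKP}
I.~Diakonikolas, D.~Kane and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.

\bibitem[Diakonikolas et~al.(2022)]{DKPP}
I.~Diakonikolas, D.~Kane, A.~Pensia and T.~Pittas. Streaming algorithms for high-dimensional robust statistics. \emph{ICML}, 2022.

\bibitem[Dong et~al.(2019)]{DHL}
Y.~Dong, S.~Hopkins and J.~Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}, 2019.

\bibitem[Ga\"iffas and Merad(2022)]{GM}
S.~Ga\"iffas and I.~Merad. Robust supervised learning with coordinate gradient descent. arXiv:2201.13372, 2022.

\bibitem[Gray and Stockham(1993)]{GS}
R.~Gray and T.~Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory}, 39(3), 1993.

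\bibitem[Hopkins et~al.(2020)]{HLZ}
S.~Hopkins, J.~Li and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{NeurIPS}, 2020.

\bibitem[Jambulapati et~al.(2021)]{JLST}
A.~Jambulapati, J.~Li, T.~Schramm and K.~Tian. Robust regression revisited: acceleration and improved estimation rates. \emph{NeurIPS}, 2021.

\bibitem[Lacoste-Julien et~al.(2012)]{LSB}
S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem[Lai et~al.(2016)]{LRV}
K.~Lai, A.~Rao and S.~Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.

\bibitem[Liberty and Zucker(2009)]{LZ}
E.~Liberty and S.~Zucker. The mailman algorithm: a note on matrix-vector multiplication. \emph{Inform. Process. Lett.}, 109(3), 2009.

\bibitem[Lugosi and Mendelson(2021)]{LM}
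G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 49(1), 2021.

\bibitem[Oliveira et~al.(2026)]{ORT}
R.~Oliveira, Z.~Rico and P.~Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

\bibitem[Pensia et~al.(2020)]{PJL}
A.~Pensia, V.~Jog and P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

\bibitem[Prasad et~al.(2020)]{PSBR}
A.~Prasad, A.~Suggala, S.~Balakrishnan and P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B}, 82(3), 2020.

\bibitem[Richt\'arik and Tak\'a\v{c}(2014)]{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Math. Program.}, 144, 2014.

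\bibitem[Simchowitz et~al.(2018)]{SER}
M.~Simchowitz, A.~El~Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

\bibitem[Vershynin(2018)]{V}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Williams(2007)]{W}
R.~Williams. Matrix-vector multiplication in sub-quadratic time (some preprocessing required). \emph{SODA}, 2007.

\end{thebibliography}
\end{document}
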